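# ASYMPTOTIC INADMISSIBILITY OF CROSS-VALIDATION FOR GAUSSIAN KERNEL DENSITY ESTIMATION, AND ITS BEST SAFE IMPROVEMENT

Claude

*Autonomous unpublished manuscript*

We ask how far least squares cross-validation can be improved at smooth densities without being made worse elsewhere. The kernel is smooth and rapidly decreasing, and its Fourier transform is nonincreasing on the positive axis, as for the Gaussian kernel. The low frequencies of the sample characteristic function then give an upper confidence limit for the optimal bandwidth. For every square integrable density and every $n\ge2$, with probability at least $1-1/n$, capping the cross-validation bandwidth at this limit does not increase the mean integrated squared error criterion. For densities with $7/3$ square integrable derivatives, the cap changes the standardized limiting error from a standard normal $Z$ to $\min(Z,0)$. This is shown to be best possible. A selector which is asymptotically never stochastically worse than cross-validation, locally uniformly over densities with two square integrable derivatives, must keep the whole undersmoothing tail of cross-validation. If only asymptotic mean squared errors are compared, the best factor of improvement is the value $\kappa$ of a problem about a nonnegative normal mean, and $1/e\le\kappa<1/2$.

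*AMS subject classifications.* Primary 62G07; secondary 62C15, 62G20.

*Key words and phrases.* Bandwidth selection, cross-validation, characteristic function, admissibility, limit experiment.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent real observations with density $f$, and consider the kernel estimate
$$\hat f_\beta(x)=(n\beta)^{-1}\sum_{j=1}^n w\{(x-X_j)/\beta\}.$$
The least squares cross-validation of Rudemo (1982) and Bowman (1984) chooses the bandwidth $\beta$ well under very weak conditions [Stone (1984)]. Its relative error, however, is of order $n^{-1/10}$ even for very smooth $f$ [Hall and Marron (1987), Scott and Terrell (1987)].

Chiu (1991) traced this error to the high frequencies of the sample characteristic function. By discarding them he obtained a stabilized selector with relative error of order $n^{-1/2}$ for smooth $f$. Other fast selectors are given in Sheather and Jones (1991), Hall, Sheather, Jones and Marron (1991) and Jones, Marron and Park (1991). Fan and Marron (1992) proved that Chiu's asymptotic variance is optimal.

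These gains depend on assumptions about $f$. Devroye (1994) found densities for which Chiu's method is inconsistent. Loader (1999) argued that plug-in methods buy their stability by oversmoothing difficult densities. Hall and Marron (1991) showed that the rate $n^{-1/10}$ cannot be improved uniformly over twice differentiable densities. This leaves a basic question open. Is some selector better than cross-validation at smooth densities and worse nowhere? If so, how much better can it be?

We answer both questions for smooth, rapidly decreasing kernels whose Fourier transform is nonincreasing on $[0,\infty)$. The Gaussian and logistic kernels are covered; the Epanechnikov kernel is not. For these kernels the part of the risk derivative which Chiu discards has a known sign. Stabilization therefore gives an upper bound for the optimal bandwidth even when it does not give a good estimate.

Section 2 sets up the comparison, and Section 3 explains the sign. In Section 4 we cap the cross-validation bandwidth. With high probability the cap does no harm at any square integrable density. At densities with $7/3$ derivatives it removes the oversmoothing half of the limiting error. In Section 5 we show that the other half cannot be removed without a loss at some densities with two derivatives. Thus the undersmoothing, which motivated the stabilized selectors, is exactly the part of the error that has to be kept. Section 6 treats squared error, and Section 7 contains the proofs.

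Several ideas come from earlier work. Donoho (1988) showed that roughness functionals have distribution-free lower confidence bounds. The oversmoothed bandwidth of Terrell (1990) has been used as a cap, for example by Savchuk, Hart and Sheather (2010). It exceeds the optimum by a fixed factor except at one density shape, and so in general it does not change the limit law. Our lower bounds use mixtures of rapidly oscillating perturbations and their second moments, as in Bickel and Ritov (1988) and Ingster and Suslina (2003). That superefficiency has a price in related problems is known from Brown and Low (1996) and Efromovich and Low (1996). To our knowledge, the domination of cross-validation and the exact limits to it are new.

**2. The cross-validation.** Throughout, $w$ is a kernel of the kind just described, with variance one (Assumption 1 in Section 7). Let $W$ and $\phi$ be the characteristic functions of $w$ and $f$, and let $\tilde\phi(\lambda)=n^{-1}\sum_j e^{i\lambda X_j}$. Unless limits are shown, integrals in $x$ are over the line and integrals in frequency are over $(0,\infty)$. Put $R=\int w^2$, $\|f\|^2=\int f^2$ and
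$$V(u)=-2uW'(u)\{1-W(u)\},\qquad U(u)=2uW'(u)W(u).$$

Let $\mathrm{ISE}(\beta)=\int(\hat f_\beta-f)^2$ and $M(\beta)=E\,\mathrm{ISE}(\beta)$. The optimal bandwidth $\beta_{0n}$ is the smallest minimizer of $M$. The cross-validation bandwidth $\hat\beta_{CV}$ minimizes, over all $\beta>0$,
$$\mathrm{CV}(\beta)=\int\hat f_\beta^2-2n^{-1}\sum_j\hat f_{\beta,j}(X_j),$$
where $\hat f_{\beta,j}$ is computed without $X_j$.

Let $\mathcal F$ be the set of densities with $f''\in L^2$. It is a complete separable metric space under $\int|f-g|+\|f''-g''\|$. For $f\in\mathcal F$, define
$$b_n=\left(\frac{R}{n\|f''\|^2}\right)^{1/5},\qquad \sigma_n^2=\frac{2b_n\|f\|^2\int V^2}{25\pi R^2},\qquad K_f=\frac{\|f\|^2\int V^2}{5\pi R}.$$
Note that $\sigma_n$ is of order $n^{-1/10}$. The standardized error of a bandwidth is
$$T_n(\beta)=T_n(\beta;f)=\sigma_n^{-1}\log(\beta/\beta_{0n}).$$
It is computed at the density being sampled, unless another one is shown. Negative values mean undersmoothing. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function and $\Rightarrow$ for convergence in distribution.

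We need the classical limit theorem in a locally uniform form.

THEOREM 1. *Under Assumption 1, let the sample come from $f_n$, where $f_n\to f$ in $\mathcal F$. Then $T_n(\hat\beta_{CV})\Rightarrow Z$. For any selector with $T_n(\hat\beta)=O_p(1)$,*
$$n\{M(\hat\beta)-M(\beta_{0n})\}=K_fT_n^2(\hat\beta)+o_p(1).\tag{2.1}$$

A selector $\hat\beta$ is called *safe at $f$* if, for every sequence $f_n\to f$ in $\mathcal F$,
$$\liminf_{n\to\infty} P_{f_n}\{|T_n(\hat\beta)|\le t\}\ge P(|Z|\le t)\quad\text{for all }t>0.\tag{2.2}$$
Its error is then asymptotically no larger than that of cross-validation in the stochastic order. This comparison does not depend on the choice of a loss function; see Hwang (1985).

**3. The source of improvement.** Write $k_\beta(\lambda)=k(\beta\lambda)$ and $D=\beta\,d/d\beta$. By Parseval's formula,
$$\pi M(\beta)=\frac{\pi R}{n\beta}+\int\{(1-W_\beta)^2-n^{-1}W_\beta^2\}|\phi|^2,\tag{3.1}$$
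$$\pi DM(\beta)=\int V_\beta|\phi|^2-\frac{\pi R}{n\beta}-\frac1n\int U_\beta|\phi|^2.\tag{3.2}$$
Since $W$ is nonincreasing, $0\le V(u)\le u^4$ and $U\le0$. Hence, for every square integrable density and every cutoff $\Lambda$,
$$\pi DM(\beta)\ge\int_0^\Lambda V_\beta|\phi|^2-\frac{\pi R}{n\beta}.\tag{3.3}$$
The right-hand side involves only low frequencies, and it can be estimated much more accurately than the left-hand side. So the data can show with high precision that a bandwidth is too large. They cannot show with the same precision that it is too small, because some energy may be hidden in the noise above $\Lambda$.

The inequality $V\ge0$ has a second use. It makes $V$ the spectral density of a stationary process, and this process supplies the least favorable perturbations in Section 5.

**4. The capped bandwidth selector.** Fix $0<\alpha<1$ and put $z^2=38\log(2n/\alpha)$. Let $\mathcal B$ be the set of $\beta>0$ such that
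$$\left(\int_0^\Lambda V_\beta|\tilde\phi|^2\right)^{1/2}\le\left(\frac{\pi R}{n\beta}\right)^{1/2}+z\left(\frac{\beta^4\Lambda^5}{n}\right)^{1/2}\quad\text{for all }\Lambda>0.\tag{4.1}$$
Let $\bar\beta=\sup\mathcal B$, with $\bar\beta=\infty$ if $\mathcal B$ is empty. The capped selector is
$$\hat\beta_C=\min(\hat\beta_{CV},\bar\beta).$$
It is scale equivariant. The next result needs no smoothness and no asymptotics.

THEOREM 2. *Under Assumption 1, let $f$ be any square integrable density and let $n\ge2$. With probability at least $1-\alpha$, every minimizer of $M$ is at most $\bar\beta$, and $M$ is strictly increasing on $[\bar\beta,\infty)$. On this event,*
$$M(\hat\beta_C)\le M(\hat\beta_{CV}),\qquad |\log(\hat\beta_C/\beta_{0n})|\le|\log(\hat\beta_{CV}/\beta_{0n})|.$$

From now on take $\alpha=1/n$. By Theorems 1 and 2, $\hat\beta_C$ is safe at every $f\in\mathcal F$. We say that $f$ has smoothness $s$ if $\int\lambda^{2s}|\phi|^2<\infty$.

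THEOREM 3. *Under Assumption 1, let $f$ be fixed and have smoothness $s>2$. Then*
$$\log(\bar\beta/\beta_{0n})=O_p\{(n^{-1}\log n)^{(2s-4)/(4s-3)}\}.$$
*If $s\ge7/3$, then $T_n(\hat\beta_C)\Rightarrow\min(Z,0)$.*

Thus cross-validation is asymptotically inadmissible. By (2.1), the cap halves the mean of the limiting excess risk at every density of smoothness $7/3$.

The constant in $z$ is conservative. For asymptotic purposes, Chiu's selector can itself serve as the cap. Given a cutoff $\Lambda>0$, let $\hat\beta_S$ minimize his criterion
$$S(\beta)=\frac{\pi R}{n\beta}+\int_0^\Lambda(|\tilde\phi|^2-n^{-1})(W_\beta^2-2W_\beta).$$
Chiu's cutoff is the first $\lambda$ at which $|\tilde\phi(\lambda)|^2\le c/n$, for a constant $c>1$. Put
$$\hat\beta_*=\min(\hat\beta_{CV},\hat\beta_S),\qquad \eta_n=\int_\Lambda^\infty\lambda^4|\phi|^2.$$

THEOREM 4. *Under the conditions of Theorem 1, let $\Lambda$ be any cutoff, possibly random, with $\Lambda=o_p(n^{1/5})$. Chiu's cutoff has this property. Then*
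$$|T_n(\hat\beta_*)|\le|T_n(\hat\beta_{CV})|+o_p(1).$$
*If also $\eta_n=o_p(n^{-1/10})$, then $T_n(\hat\beta_*)\Rightarrow\min(Z,0)$.*

REMARK 1. The first assertion holds even at densities in $\mathcal F$ where $\hat\beta_S/\beta_{0n}$ does not tend to one. The condition on $\eta_n$ holds for $\Lambda=n^{1/5}/\log n$ at every fixed density of smoothness $s>9/4$. It holds for Chiu's cutoff under the assumptions of his Theorem 3, by his Lemma 3. In these cases $P(\hat\beta_*=\hat\beta_S)\to1/2$.

Being closer to $\beta_{0n}$ need not make the realized error of the density estimate smaller; see Hall and Johnstone (1992) for the distinction. Here there is a gain in the mean. Put $\gamma=-\int UV/\int V^2>0$.

THEOREM 5. *Under the conditions of Theorem 4, let $G_n=n\{\mathrm{ISE}(\hat\beta_{CV})-\mathrm{ISE}(\hat\beta_*)\}$.*

(a) *If $\Lambda$ is nonrandom and tends to infinity, then $G_n$ is tight and each of its limit laws has a nonnegative mean.*

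(b) *If $\eta_n=o_p(n^{-1/10})$, then $G_n$ has a limit law with mean $K_f(\frac12+\gamma)$.*

REMARK 2. For the Gaussian kernel, $K_f\approx0.271\|f\|^2$ and $\gamma\approx0.413$. The mean in (b) is then about $0.247\|f\|^2$.

**5. The limit of safe improvement.** The next theorem reduces lower bounds for bandwidth selection to the estimation of $\theta\ge0$ from one observation $Y\sim N(\theta,1)$. Estimators of $\theta$ may be randomized and may take infinite values.

THEOREM 6. *Under Assumption 1, fix $f\in\mathcal F$. For each $\theta\ge0$ there are priors $\Pi_{n,\theta}$ on $\mathcal F$ whose supports shrink to $f$, with $\Pi_{n,0}$ concentrated at $f$, such that the following holds. For any selector $\hat\beta$ and any subsequence, there are a further subsequence and an estimator $\Delta$ based on $Y$ for which, for every $\theta\ge0$,*
$$T_n(\hat\beta;f_n)\Rightarrow\theta-\Delta$$
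*when $f_n$ is drawn from $\Pi_{n,\theta}$ and the sample is drawn from $f_n$.*

Cross-validation corresponds to $\Delta=Y$. A selector with error $o_p(n^{-1/10})$ at $f$ corresponds to $\Delta=0$. At a density of smoothness $7/3$, the capped selector corresponds to $\Delta=\max(Y,0)$.

THEOREM 7. *Let Assumption 1 hold.*

(a) *If $\hat\beta$ is safe at $f\in\mathcal F$, then*
$$\liminf_{n\to\infty}P_f\{T_n(\hat\beta)<-a\}\ge\Phi(-a)\quad\text{for all }a\ge0.\tag{5.1}$$

(b) *Suppose only that (2.2) holds for every constant sequence in $\mathcal F$. Then for each $\varepsilon>0$ there is a dense open subset of $\mathcal F$ on which (5.1) holds with $\Phi(-a)-\varepsilon$ in place of $\Phi(-a)$.*

By (a) and Theorem 3, the capped selector has the stochastically smallest limiting absolute error among all safe selectors, at every density of smoothness $7/3$. In particular, a safe selector can be root-$n$ accurate with limiting probability at most $1/2$.

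The infinitely differentiable densities with compact support are dense in $\mathcal F$. By (b), even without local uniformity, no selector can have a better common limit law on these densities and be nowhere worse than cross-validation. A better rate on these densities has a much higher price.

THEOREM 8. *Under Assumption 1, suppose that $T_n(\hat\beta)\to0$ in probability at each density in a dense subset of $\mathcal F$. Then for every $f\in\mathcal F$ outside a set of the first category,*
$$\limsup_{n\to\infty}P_f\{T_n(\hat\beta)>a\}=1\quad\text{for every }a<\infty.$$

At such a fixed density the selector oversmooths, along a subsequence, by an unbounded multiple of the error of cross-validation.

**6. An adjusted estimate for squared error.** A weaker requirement than (2.2) is that the mean squared error should not increase. Along a sequence $f_n$, define
$$r(\hat\beta;\{f_n\})=\lim_{a\to\infty}\limsup_{n\to\infty}E_{f_n}\min\{T_n^2(\hat\beta),a\}.$$
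For cross-validation, $r=1$ along every convergent sequence. Let
$$\kappa=\inf\{E_0\Delta^2:\ E_\theta(\Delta-\theta)^2\le1\text{ for all }\theta\ge0\}.$$
This is a one-sided version of the problem of doing well at a point [Bickel (1983)].

Compute $\hat\beta_S$ with $\Lambda=n^{1/5}/\log n$. Obtain $\hat\sigma_n$ from $\sigma_n$ by replacing $b_n$ with $\hat\beta_{CV}$ and $\|f\|^2$ with $|\mathrm{CV}(\hat\beta_{CV})|$. For a function $\delta$, define the adjusted estimate
$$\hat\beta_\delta=\hat\beta_S\exp\{-\hat\sigma_n\delta(\hat Y)\},\qquad \hat Y=\hat\sigma_n^{-1}\log(\hat\beta_S/\hat\beta_{CV}).$$
The choice $\delta(y)=\max(y,0)$ gives $\hat\beta_*$.

THEOREM 9. *We have $1/e\le\kappa<1/2$. Under Assumption 1 the following hold.*

(a) *If $r(\hat\beta;\{f_n\})\le1$ for all sequences $f_n\to f$ in $\mathcal F$, then $r(\hat\beta;\{f\})\ge\kappa$.*

(b) *For each $\varepsilon>0$ there is a $\delta$ such that $r(\hat\beta_\delta;\{f_n\})\le1$ along every convergent sequence in $\mathcal F$, and $r(\hat\beta_\delta;\{f\})\le\kappa+\varepsilon$ for every $f$ of smoothness $s>9/4$.*

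REMARK 3. We do not have a closed form for $\kappa$. The statements about means in this paper concern limit laws or truncated losses; convergence of untruncated moments is not claimed.

**7. Assumptions and proofs.**

ASSUMPTION 1. The kernel $w$ is a symmetric probability density with variance one and belongs to the Schwartz class. Its characteristic function $W$ is nonincreasing on $[0,\infty)$.

ASSUMPTION 2. The sample of size $n$ comes from $f_n$, and $f_n\to f$ in $\mathcal F$.

Assumption 1 is in force throughout. It gives $W\ge0$ and $1-W(u)\asymp\min(u^2,1)$. Under Assumption 2, $\phi$ denotes the characteristic function of $f_n$. Then $\phi$, $|\phi|^2$ and $\lambda^4|\phi|^2$ converge in $L^1$, and $f_n\to f$ uniformly and in $L^2$. The values of $b_n$ at $f_n$ and at $f$ have ratio tending to one, and so do those of $\sigma_n$. Constants $C$ may depend on $w$ and $f$. Put
$$m(\beta)=\frac1{n\beta}+\min(\beta^4,1),\qquad \tau_n=\frac{5\pi R\sigma_n}{nb_n}=\left(\frac{2\pi\|f\|^2\int V^2}{n^2b_n}\right)^{1/2}\asymp n^{-9/10}.$$

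LEMMA 1. *Under Assumption 2 and for large $n$, $M\asymp m$ uniformly in $\beta$, and $M$ has a unique minimizer. Also $\beta_{0n}/b_n\to1$, and $M(\beta_n)/M(\beta_{0n})\to1$ implies $\beta_n/b_n\to1$. If $\beta_n/b_n\to1$, then*
$$\pi D^2M(\beta_n)\sim\tau_n/\sigma_n,\qquad \pi DM(\beta_n)=\{1+o(1)\}\tau_nT_n(\beta_n).\tag{7.1}$$
*For fixed $A$, large $n$ and $\beta\le Ab_n$, $DM(\beta)$ has the sign of $\log(\beta/\beta_{0n})$, and*
$$\min\{1,|\log(\beta/\beta_{0n})|\}\le C_An^{4/5}|DM(\beta)|.\tag{7.2}$$

PROOF. The relation $M\asymp m$ follows from (3.1), because $n^{-1}=o(\inf m)$. For $j\le2$, the function $u^{-4}(u\,d/du)^j(1-W)^2$ is bounded and tends to $4^{j-1}$ as $u\to0$. Therefore
$$nb_nR^{-1}M(b_ne^t)\to e^{-t}+e^{4t}/4$$
together with two derivatives, uniformly for bounded $t$. The limit has a positive second derivative, which equals 5 at its minimizer $t=0$. This gives all the assertions except those about $DM$ for small $\beta/b_n$. There (3.2) gives $DM(\beta)\le-R/(2n\beta)$. □

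Put $\xi=\tilde\phi-\phi$, $e_j=e^{i\lambda X_j}-\phi$ and $J=\{n(n-1)\}^{-1}\sum_{i\ne j}e_i\bar e_j$. Then
$$|\tilde\phi|^2-n^{-1}=(1-n^{-1})\{|\phi|^2+2\operatorname{Re}(\bar\phi\xi)+J\},\tag{7.3}$$
with $E|\xi|\le n^{-1/2}$ and $E|J|\le C/n$. For real bounded $k$, let $L[k]=\int k\operatorname{Re}(\bar\phi\xi)$. If $k$ is also integrable, let $Q[k]=\int kJ$ and $\check k(x)=\int k(\lambda)\cos(\lambda x)\,d\lambda$.

LEMMA 2. *Under Assumption 2,*
$$EL[k]^2\le Cn^{-1}\int k^2|\phi|^2,\qquad EQ[k]^2\le Cn^{-2}\int k^2.$$
*If $k$ vanishes outside $(0,n)$, the fourth moments are at most a constant times the squares of these bounds.*

PROOF. $L[k]$ is the centered sample mean of $g(x)=\operatorname{Re}\int k\bar\phi e^{i\lambda x}$, and $\int g^2=\pi\int k^2|\phi|^2$. $Q[k]$ is the degenerate $U$-statistic whose kernel $H(x,y)$ is $\check k(x-y)$ centered in each variable. Since $\int\check k^2=\pi\int k^2$ and $f_n$ is bounded, $\sup_xEH^2(x,X_1)\le C\int k^2$. The second moment bounds follow.

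If $k$ vanishes outside $(0,n)$, then $\sup g^2\le n\int k^2|\phi|^2$ and $\sup H^2\le16n\int k^2$. The formula for the fourth moment of an independent sum gives the bound for $L[k]$. Applied conditionally on $X_j$, it gives
$$E\Big\{\sum_{i<j}H(X_i,X_j)\Big\}^4\le Cn^2\Big(\int k^2\Big)^2$$
for each fixed $j$. These sums are martingale differences in $j$, and Burkholder's inequality gives the bound for $Q[k]$. □

LEMMA 3. *Under Assumption 2, let $k$ be a linear combination of $U$ and $V$, and let $g\in L^2$. Then*
$$nb_n^{1/2}Q[k_{b_n}]+n^{-1/2}\sum_j\{g(X_j)-Eg(X_j)\}\Rightarrow N\Big(0,\ 2\pi\|f\|^2\int k^2+\operatorname{Var}_fg(X_1)\Big).$$

PROOF. We use the martingale method of Hall (1984). Let $H$ be the doubly centered version of $b_n^{-1/2}\check k\{(x-y)/b_n\}$, and let $g_0=g-Eg$. The centering terms in $H$ are $O(b_n^{1/2})$. Hence
$$EH^2\to\pi\|f\|^2\int k^2,\qquad |H|\le Cb_n^{-1/2},\qquad \sup_xEH^2(x,X_1)\le C.$$
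As an operator on $L^2(f_n)$, $H$ has norm $O(b_n^{1/2})$.

The statistic is the sum over $j$ of the martingale differences
$$2(n-1)^{-1}\sum_{i<j}H(X_i,X_j)+n^{-1/2}g_0(X_j).$$
The fourth moments of the first parts sum to $O\{n^{-3}(n^2+n/b_n)\}=o(1)$. The second parts satisfy Lindeberg's condition, because $g\in L^2$ and $f_n$ is bounded.

Let $H_2(x,y)=EH(x,X_1)H(y,X_1)$. In the sum of the conditional variances, the bounded terms $H_2(X_i,X_i)$ contribute $2EH^2+o_p(1)$. The terms $H_2(X_i,X_l)$, $i\ne l$, have a sum with mean zero and variance $O\{EH_2^2(X_1,X_2)\}=O(b_n)$. The cross terms with $g_0$ have a sum with mean zero and variance $O\{E(Hg_0)^2\}=O(b_n)$. The remaining terms give $Eg_0^2$. The martingale central limit theorem finishes the proof. □

PROOF OF THEOREM 1. Put $k=(1-n^{-1})W^2-2W$. Parseval's formula and (7.3) give
$$\pi\{\mathrm{CV}(\beta)-M(\beta)\}=\Psi(\beta)-2L[1]-\int|\phi|^2,\qquad \Psi(\beta)=Q[k_\beta]+2L[1+k_\beta].\tag{7.4}$$
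For $j\le3$ we have $|D^j(1+k_\beta)|\le C(1-W_\beta+n^{-1})$. Lemma 2 therefore gives $E(D^j\Psi)^2\le Cm(\beta)/n$.

On an interval $[a,2a]$, any smooth $F$ satisfies $\sup F^2\le C\int_a^{2a}\{F^2+(DF)^2\}\,d\beta/\beta$. Also $\sum_{l\ge0}\{nm(2^{-l})\}^{-1}=O(n^{-1/5})$. It follows that
$$\sup_{\beta\le1}|D^j\Psi(\beta)|/m(\beta)=O_p(n^{-1/10}),\qquad j=0,1,2.\tag{7.5}$$
For $\beta\ge1$, $|\Psi(\beta)|\le C\int W|J|+C\int|\phi||\xi|=o_p(1)$. Thus $M(\hat\beta_{CV})/M(\beta_{0n})\to1$, and so $\hat\beta_{CV}/b_n\to1$, in probability.

The equation $D\,\mathrm{CV}(\hat\beta_{CV})=0$, with (7.1) and (7.5), gives
$$T_n(\hat\beta_{CV})=-\{1+o_p(1)\}D\Psi(\beta_{0n})/\tau_n.$$
Here $Dk_\beta=V_\beta-U_\beta/n$. By Lemma 2 the terms with $U/n$ are negligible, and at $\beta=\beta_{0n}$,
$$EL[V_\beta]^2\le Cn^{-1}\beta^4\int\min(\beta^4\lambda^4,1)\lambda^4|\phi|^2=o(\tau_n^2).$$
The same lemma allows $\beta_{0n}$ to be replaced by $b_n$ in $Q[V_\beta]$. Hence
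$$T_n(\hat\beta_{CV})=-Q[V_{b_n}]/\tau_n+o_p(1),\tag{7.6}$$
and Lemma 3 gives the limit. Formula (2.1) follows from (7.1). □

The finite sample result rests on a bound for the noise which holds at all scales at once.

LEMMA 4. *For any distribution, with probability at least $1-\alpha$, $\int_0^\Lambda|\xi|^2\le z^2\Lambda/n$ for all $\Lambda>0$.*

PROOF. Let $p$ be the standard normal density, and put
$$F=\sup_{a>0}\Big\{n\int_{-\infty}^\infty|\xi(a\lambda)|^2p(\lambda)\,d\lambda\Big\}^{1/2}.$$
Changing one observation changes $F$ by at most $2n^{-1/2}$. By McDiarmid's (1989) inequality, $F\le EF+\{2\log(1/\alpha)\}^{1/2}$ with probability at least $1-\alpha$.

Symmetrization with independent signs $\epsilon_j$ gives $EF\le2\{E\sup_aq(a)\}^{1/2}$, where
$$q(a)=\int_{-\infty}^\infty\Big|n^{-1/2}\sum_j\epsilon_je^{ia\lambda X_j}\Big|^2p(\lambda)\,d\lambda=\frac1n\sum_{i,j}\epsilon_i\epsilon_je^{-a^2(X_i-X_j)^2/2}.$$
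Condition on the sample, and let $q_1(a)\in[1,n]$ be the last sum with all signs positive. Each exponential is nonincreasing in $a$, so $|q(a)-q(a')|\le|q_1(a)-q_1(a')|$. Thus $\sup q\le1+\max_lq(a_l)$ for at most $n$ points $a_l$ which do not depend on the signs.

A weighted sum $S_0$ of signs with variance one satisfies $E\exp(S_0^2/4)\le\sqrt2$. Since $q(a)$ is an average of squares of such sums, $E\exp\{q(a)/4\}\le\sqrt2$. Therefore
$$E\sup q\le1+4\log(\sqrt2n)\le4\log(2n).$$
By the Cauchy–Schwarz inequality, $F^2\le18\log(2n/\alpha)$ with probability at least $1-\alpha$. Finally, $\int_0^\Lambda|\xi|^2\le\Lambda F^2/\{2np(1)\}$, and $9/p(1)<38$. □

PROOF OF THEOREM 2. On the event of Lemma 4, $\int_0^\Lambda V_\beta|\xi|^2\le z^2\beta^4\Lambda^5/n$ for all $\beta$ and $\Lambda$. If $\beta\notin\mathcal B$, the triangle inequality gives $\int_0^\Lambda V_\beta|\phi|^2>\pi R/(n\beta)$ for some $\Lambda$. Then $DM(\beta)>0$ by (3.3). So $\mathcal B$ contains every minimizer of $M$, and $DM>0$ above $\bar\beta$. If $\hat\beta_C\ne\hat\beta_{CV}$, then $\beta_{0n}\le\hat\beta_C=\bar\beta<\hat\beta_{CV}$, and both inequalities follow. □

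PROOF OF THEOREM 3. On the event of Lemma 4, $\bar\beta\ge\beta_{0n}$, and each $\beta\in\mathcal B$ satisfies
$$\Big(\int_0^\Lambda V_\beta|\phi|^2\Big)^{1/2}\le\Big(\frac{\pi R}{n\beta}\Big)^{1/2}+2z\Big(\frac{\beta^4\Lambda^5}{n}\Big)^{1/2}\quad\text{for all }\Lambda.\tag{7.7}$$
First take $\Lambda=a\min(1,1/\beta)$, with $a$ so small that $V(u)\ge u^4/2$ and $|\phi(u)|^2\ge1/2$ on $[0,a]$. The left-hand side is at least $(\beta^4\Lambda^5/20)^{1/2}$. Since $z^2/n\to0$, we get $(\beta\Lambda)^5\le C/n$. Thus $\beta\le Cb_n$ for large $n$.

Next take $\Lambda=(n/z^2)^{1/(4s-3)}$, and put $r_n=\Lambda^{4-2s}=z(\Lambda^5/n)^{1/2}$. We have $\int_\Lambda^\infty V_\beta|\phi|^2\le C\beta^4r_n$ and $\int|U_\beta||\phi|^2\le C\beta^2$. For $\beta\in\mathcal B$ with $\beta\ge\beta_{0n}$, squaring (7.7) and using (3.2) gives
$$DM(\beta)\le Cn^{-4/5}(r_n+n^{-3/5})\le Cn^{-4/5}r_n.$$
By (7.2), $\log(\bar\beta/\beta_{0n})\le Cr_n$. If $s\ge7/3$, then $(2s-4)/(4s-3)\ge2/19>1/10$. Hence $T_n(\bar\beta)=o_p(1)$, and Theorem 1 gives the limit law. □

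PROOF OF THEOREM 4. We first check Chiu's cutoff. Let $\ell=\varepsilon n^{1/5}$ with $\varepsilon$ fixed. The average of $n|\phi|^2$ over $[\ell,2\ell]$ is at most $\varepsilon^{-5}\int_\ell^\infty\lambda^4|\phi|^2\to0$. By (7.3) and Lemma 2, the average of $n|\tilde\phi|^2$ tends to $1<c$ in probability. So $P(\Lambda>2\ell)\to0$.

Now let $\Lambda=o_p(n^{1/5})$ be arbitrary, and put $N(t)=\int_0^t\lambda^4\{2\operatorname{Re}(\bar\phi\xi)+J\}$. By Lemma 2, for $t'<t\le\ell$,
$$E\{N(t)-N(t')\}^4\le C\nu(t',t)^2,\qquad \nu(t',t)=\int_{t'}^t\lambda^8(n^{-1}|\phi|^2+n^{-2}).$$
For a continuous process, such a bound with additive $\nu$ implies $P\{\sup_{t\le\ell}|N(t)|>x\}\le C\nu(0,\ell)^2/x^4$ [Billingsley (1968), Theorem 12.2]. Since $\nu(0,\ell)\le C\varepsilon^4n^{-1/5}$ for $\varepsilon\le1$, we have $\sup_{t\le\Lambda}|N(t)|=o_p(n^{-1/10})$.

The functions $V/u^4$ and $(1-W)^2/u^4$ have bounded variation. Integration by parts gives, uniformly in $\beta$,
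$$\int_0^\Lambda k_\beta\{2\operatorname{Re}(\bar\phi\xi)+J\}=\beta^4o_p(n^{-1/10})\quad\text{for }k=V\text{ and }k=(1-W)^2.\tag{7.8}$$
Let $B(\beta)=\int_\Lambda^\infty V_\beta|\phi|^2\ge0$. From (3.2), (7.3) and (7.8),
$$DS(\beta)=\pi DM(\beta)-B(\beta)+o_p(\tau_n)\quad\text{uniformly for }\beta\le2b_n.\tag{7.9}$$
On the event $\hat\beta_S<\beta_{0n}$, the equation $DS(\hat\beta_S)=0$ gives $DM(\hat\beta_S)\ge-o_p(\tau_n)$. By (7.2), the negative part of $T_n(\hat\beta_S)$ is $o_p(1)$. This proves the first assertion.

Suppose now that $\eta_n=o_p(1)$. Then $\Lambda$ is bounded away from zero in probability, and so $\int_\Lambda^\infty(1-W_\beta)^2|\phi|^2=o_p(1)\min(\beta^4,1)$. The left-hand side of (7.8) is also bounded by $C\int_0^\Lambda(|\phi||\xi|+|J|)=o_p(1)$. Hence, up to a term free of $\beta$, $S=\pi M\{1+o_p(1)\}$ uniformly. It follows that $\hat\beta_S/b_n\to1$ in probability.

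Since $|DB(\beta)|\le C\beta^4\eta_n$, (7.1) and (7.9) give
$$T_n(\hat\beta_S)=\{1+o_p(1)\}\theta_n+o_p(1),\qquad \theta_n=B(\beta_{0n})/\tau_n.\tag{7.10}$$
As $0\le\theta_n\le Cn^{1/10}\eta_n$, the second assertion follows. □

PROOF OF THEOREM 5. A direct expansion gives
$$\Psi_1(\beta):=\pi\{\mathrm{ISE}(\beta)-M(\beta)\}=(1-n^{-1})Q[W_\beta^2]-2L[W_\beta(1-W_\beta)+n^{-1}W_\beta^2].$$
The proof of (7.5) applies to $\Psi_1$. The function $u\{W(1-W)\}'$ is bounded by $Cu^2$ and is asymptotic to $u^2$ at zero. By the proof of Lemma 2,
$$D\Psi_1(\beta_{0n})=Q[U_{b_n}]+2\pi b_n^2n^{-1}\sum_j\{f''(X_j)-Ef''(X_j)\}+o_p(\tau_n).$$
By (7.6) and Lemma 3, $T_n(\hat\beta_{CV})$ and $D\Psi_1(\beta_{0n})/\tau_n$ converge jointly to a centered normal pair $(Z,Z_1)$ with $E(Z_1\mid Z)=\gamma Z$. Whenever $T=T_n(\hat\beta)=O_p(1)$, a Taylor expansion gives
$$n\{\mathrm{ISE}(\hat\beta)-\mathrm{ISE}(\beta_{0n})\}=K_f\{T^2+2T\,D\Psi_1(\beta_{0n})/\tau_n\}+o_p(1).$$

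In case (a), $\theta_n$ in (7.10) is nonrandom, and we pass to a subsequence with $\theta_n\to\theta\in[0,\infty]$. In case (b), $\theta_n\to\theta=0$ in probability. In either case,
$$G_n\Rightarrow K_f(Z-\theta)_+(Z+\theta+2Z_1),$$
where the limit is zero if $\theta=\infty$. Its mean is $K_fE[(Z-\theta)_+\{(1+2\gamma)Z+\theta\}]\ge0$. At $\theta=0$ this equals $K_f(\frac12+\gamma)$. □

We turn to the lower bounds.

PROOF OF THEOREM 6. Here $\phi$, $b_n$, $\beta_{0n}$, $\sigma_n$ and $\tau_n$ refer to $f$. Fix $\theta>0$ and put $c_n=2\theta/(n^2\tau_n)\asymp n^{-11/10}$.

*The prior.* Since $V\ge0$, there is a smooth centered stationary Gaussian process $\Gamma$ with covariance function $\check V$. Let $\chi$ be smooth and compactly supported, with $0\le\chi\le1$ and $\chi=1$ near zero. Define
$$g(x)=(c_n/b_n)^{1/2}\chi(x/n)\Gamma(x/b_n),\qquad \bar g=\int fg,\qquad f_g=f(1+g-\bar g).$$
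We have $\sup|g|=O_p\{(c_nb_n^{-1}\log n)^{1/2}\}=o_p(1)$ and $E\|(fg)''\|^2\le Cc_nb_n^{-5}=O(n^{-1/10})$. Thus $f_g$ is a density with probability tending to one, and $f_g\to f$ in $\mathcal F$ in probability. Because $V$ is bounded,
$$\operatorname{Var}\int gh\le Cc_n\int h^2\quad\text{for all }h\in L^2.\tag{7.11}$$

*The optimal bandwidth of $f_g$.* The characteristic function of $f_g$ is $(1-\bar g)\phi+\zeta$, where $\zeta$ is the Fourier transform of $fg$. Take $\beta=\beta_{0n}$. By (7.11), $\bar g=O_p(c_n^{1/2})$, so $\bar g\int V_\beta|\phi|^2=o_p(\tau_n)$. The centered variable $\int V_\beta\operatorname{Re}(\bar\phi\zeta)$ has variance at most $Cc_n\int V_\beta^2|\phi|^2=O(n^{-19/10})=o(\tau_n^2)$.

The nonnegative Gaussian quadratic form $\int V_\beta|\zeta|^2$ has mean
$$\frac{c_n}{b_n\beta}\iint f(x)\chi\Big(\frac xn\Big)f(y)\chi\Big(\frac yn\Big)\check V\Big(\frac{x-y}{b_n}\Big)\check V\Big(\frac{x-y}{\beta}\Big)\,dx\,dy\sim\frac{\pi c_n\|f\|^2\int V^2}{b_n}=\theta\tau_n.$$
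The form is at most $C\int g^2$, so by (7.11) its eigenvalues are $O(c_n)$. Its variance is therefore $O(c_n\tau_n)=o(\tau_n^2)$.

By (3.2), the value of $\pi DM(\beta_{0n})$ for the density $f_g$ is $\{\theta+o_p(1)\}\tau_n$. Lemma 1 gives $T_n(\beta_{0n};f_g)\to\theta$ in probability. Choose $\varepsilon_n\to0$ so slowly that, with probability tending to one, $\sup|g|$, the distance from $f_g$ to $f$, and $|T_n(\beta_{0n};f_g)-\theta|$ are all at most $\varepsilon_n$. Let $\Pi_{n,\theta}$ be the law of $f_g$ conditional on this event. Uniformly on the event,
$$T_n(\hat\beta;f_g)=\{1+o(1)\}T_n(\hat\beta;f)+\theta+o(1).\tag{7.12}$$

*The likelihood ratio.* Let $\mathcal L_n$ be the density of the mixture of sampling distributions with respect to $P_f$. Let $g_1,g_2$ be independent unconditioned copies of $g$. Let $\mu_l$ be the eigenvalues of the covariance operator of $g-\bar g$ in $L^2(f)$. Since $1+x\le e^x$,
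$$E_f\mathcal L_n^2\le\{1+o(1)\}E\exp\Big\{n\int f(g_1-\bar g_1)(g_2-\bar g_2)\Big\}=\{1+o(1)\}\prod_l(1-n^2\mu_l^2)^{-1/2}.$$
By (7.11), $n\max\mu_l=O(nc_n)\to0$. Centering and multiplication by $\chi$ do not increase the Hilbert–Schmidt norm, and the density of $X_1-X_2$ is at most $\|f\|^2$. Hence
$$n^2\sum_l\mu_l^2\le n^2\|f\|^2c_n^2b_n^{-1}\pi\int V^2=2\theta^2.$$
Therefore $\limsup E_f\mathcal L_n^2\le e^{\theta^2}$.

Put $Y_n=-T_n(\hat\beta_{CV};f)$. By Theorem 1 and (7.12), $Y_n\Rightarrow N(0,1)$ under $f$, and $Y_n\Rightarrow N(\theta,1)$ under the mixture. Let $h(y)=e^{\theta y-\theta^2/2}$ and $h_a=\min(h,a)$. Then $E_f\mathcal L_nh_a(Y_n)\to Eh(Z)h_a(Z)$. Since $Eh^2(Z)=e^{\theta^2}$,
$$\limsup_nE_f\{\mathcal L_n-h_a(Y_n)\}^2\le E\{h(Z)-h_a(Z)\}^2.$$
The right-hand side tends to zero as $a\to\infty$. Thus $\mathcal L_n-h(Y_n)\to0$ in $P_f$-probability, and $\mathcal L_n$ is uniformly integrable.

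*The estimator.* Choose a further subsequence along which $(Y_n,-T_n(\hat\beta;f))\Rightarrow(Y,\Delta)$ under $f$, in $\mathbb R\times[-\infty,\infty]$. This choice does not involve $\theta$. The conditional law of $\Delta$ given $Y$ defines a randomized estimator. Under the mixture, the pair converges to the same law reweighted by $h(Y)$. That is, $Y\sim N(\theta,1)$ and the conditional law of $\Delta$ is unchanged. Now apply (7.12). □

LEMMA 5. *Let $0<t\le1$. Suppose that $P_\theta(|\Delta-\theta|\le t)\ge P(|Z|\le t)-t^3$ for all $\theta\ge0$. Then $P_0(\Delta>a)\ge\Phi(-a)-2t$ for all $a\ge0$.*

PROOF. Let $p$ be the standard normal density, $\psi(y)=P(\Delta>a\mid Y=y)$ and $d=a+t$. Put
$$q=\frac{P(|Z|\le t)-t^3}{2tp(0)}\ge1-\tfrac32t^2.$$
Multiply the assumed inequality by $e^{-t(\theta-d)}/\{2tp(0)\}$ and integrate over $\theta>d$. For a given value of $\Delta$, the set of $\theta>d$ with $|\Delta-\theta|\le t$ has length at most $2t$, and it is empty unless $\Delta>a$. Hence
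$$\frac qt\le\int_{-\infty}^\infty\psi(y)\sup_{\theta\ge d}e^{-(y-\theta)^2/2-t(\theta-d)}\,dy.$$
The supremum equals $e^{-(y-d)^2/2}$ for $y<d$, and it is at most $e^{t^2/2-t(y-d)}$ for $y>d$. Rearranging gives
$$\int_d^\infty(1-\psi)e^{-t(y-d)}\,dy\le\int_{-\infty}^d\psi e^{-(y-d)^2/2}\,dy+\frac{e^{t^2/2}-q}{t}.$$
The last term is at most $3t$.

Since $d\ge t$, we have $p(y)\le p(d)e^{-t(y-d)}$ for $y>d$. For $y<d$ we have $p(d)e^{-(y-d)^2/2}\le p(y)$. Multiplying by $p(d)$ therefore gives
$$\int_d^\infty(1-\psi)p\le\int_{-\infty}^d\psi p+3tp(0).$$
So $P_0(\Delta>a)\ge\Phi(-d)-3tp(0)\ge\Phi(-a)-4tp(0)$, and $4p(0)<2$. □

PROOF OF THEOREM 7. (a) Take any subsequence and the estimator $\Delta$ of Theorem 6. Since (2.2) holds along all sequences tending to $f$, it holds for the mixtures. The portmanteau theorem for closed sets gives $P_\theta(|\Delta-\theta|\le t)\ge P(|Z|\le t)$ for all $\theta\ge0$ and $t>0$. Letting $t\to0$ in Lemma 5 gives $P_0(\Delta>a)\ge\Phi(-a)$. The portmanteau theorem for open sets now gives (5.1), since the subsequence was arbitrary.

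(b) For a closed set $I\subset[-\infty,\infty]$, put
$$\mathcal E_N(I,q)=\{f:\ P_f\{T_n(\hat\beta;f)\in I\}\ge q\text{ for all }n\ge N\}.$$
Each point of $\mathcal F$ has an open neighborhood $\mathcal O$ and an $N_0$ such that, on $\mathcal O$ and for $n\ge N_0$, $M$ has a unique minimizer and $\min M<\|f\|^2/2$. Otherwise Lemma 1 would fail along some sequence.

For fixed $n$, $M(\beta)$ is continuous in $f$ uniformly in $\beta$. It tends to $\infty$ as $\beta\to0$ and to $\|f\|^2$ as $\beta\to\infty$. So $\beta_{0n}$ is continuous on $\mathcal O$. Also $\sigma_n$ is continuous, and the law of the sample is continuous in total variation. By Fatou's lemma, $\mathcal E_N(I,q)\cap\mathcal O$ is closed in $\mathcal O$ for $N\ge N_0$.

Take $t=\min(\varepsilon/2,1)$, $I=[-t,t]$ and $q=P(|Z|\le t)-t^3$. By hypothesis, the increasing sets $\mathcal E_N(I,q)$ cover $\mathcal F$. By Baire's theorem, the union of their interiors is dense. If $f$ is an interior point of $\mathcal E_N(I,q)$, then for each $\theta$ the prior $\Pi_{n,\theta}$ is eventually carried by that set. So every $\Delta$ given by Theorem 6 satisfies the hypothesis of Lemma 5, and the conclusion follows as in (a). □

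PROOF OF THEOREM 8. If the conclusion fails at $f$, then $f\in\mathcal E_N([-\infty,a],1/a)$ for some positive integer $a$ and all large $N$. These sets have no interior points. Indeed, a nonempty interior would contain a density at which $T_n(\hat\beta)\to0$. There Theorem 6 gives $\Delta=0$. Under $\Pi_{n,a+1}$ we would then have $T_n(\hat\beta;f_n)\to a+1$ along a subsequence, a contradiction.

Cover $\mathcal F$ by countably many of the neighborhoods $\mathcal O$ above. In each of them, the exceptional densities lie in a countable union of relatively closed sets with empty interior. □

PROOF OF THEOREM 9. By Jensen's inequality, it is enough to consider nonrandomized estimators $\delta(Y)$ in the definition of $\kappa$. Suppose that $\delta$ has risk at most one for all $\theta\ge0$, and let $b(\theta)$ be its bias, so that $|b|\le1$. We argue as in Hodges and Lehmann (1951). For $\theta>0$ the risk equals $1+2b'(\theta)+E_\theta\{\delta(Y)-Y\}^2$. Hence
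$$b^2(\theta)\le E_\theta\{\delta(Y)-Y\}^2\le-2b'(\theta).\tag{7.13}$$
If $b$ were negative at some point, it would stay negative, with $(1/b)'\ge1/2$ from there on. This is impossible, so $b\ge0$. Therefore
$$1\le E_1\delta=E_0\{\delta(Y)e^{Y-1/2}\}\le(eE_0\delta^2)^{1/2},$$
which gives $\kappa\ge1/e$.

The estimator $\max(Y,0)$ has risk at most one, and its risk at zero is $1/2$. It is inadmissible for $\theta\ge0$ under squared error [Sacks (1963), Shao and Strawderman (1996)]. By strict convexity, its average with a dominating estimator has risk at most one everywhere and less than $1/2$ at zero. So $\kappa<1/2$.

For (a), apply Theorem 6 to the bounded continuous losses $\min(x^2,a)$ and let $a\to\infty$. This gives $E_\theta(\Delta-\theta)^2\le1$ for all $\theta\ge0$. Hence $r(\hat\beta;\{f\})\ge E_0\Delta^2\ge\kappa$.

For (b), choose $\delta_0$ with risk at most one and $E_0\delta_0^2<\kappa+\varepsilon$. Put
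$$\delta(y)=v^{-1}\int_0^v\{\delta_0(y+u)-u\}\,du.$$
This function is continuous. Its risk at $\theta$ is at most the average risk of $\delta_0$ over $[\theta,\theta+v]$. It is thus at most one, and at zero it is at most $\kappa+\varepsilon$ for small $v$, by continuity of the risk. Integrating (7.13) over $\theta>0$ gives $\int_{-\infty}^\infty\{\delta_0(y)-y\}^2\Phi(y)\,dy\le2$. Therefore $\delta(y)-y\to0$ as $y\to\infty$.

Let $f_n\to f$ in $\mathcal F$. By (7.4) and (7.5), $\hat\sigma_n/\sigma_n\to1$ in probability. By definition,
$$T_n(\hat\beta_\delta)=T_n(\hat\beta_{CV})+(\hat\sigma_n/\sigma_n)\{\hat Y-\delta(\hat Y)\}.$$
Pass to a subsequence along which the nonrandom $\theta_n$ of (7.10) tends to $\theta\in[0,\infty]$. If $\theta<\infty$, then $T_n(\hat\beta_\delta)\Rightarrow\theta-\delta(\theta-Z)$. If $\theta=\infty$, then $\hat Y\to\infty$ in probability, and $T_n(\hat\beta_\delta)\Rightarrow Z$. In both cases the limit has second moment at most one. For a fixed density of smoothness $s>9/4$ we have $\theta=0$, and the second moment is at most $\kappa+\varepsilon$. □
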